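\documentclass{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pto}{\xrightarrow{p}}

\title{Short Consistency Proofs for Adaptive Prediction-Powered Treatment Rules via Centering and Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Cui and Su learn individualized treatment rules from censored bivariate survival data by combining an adaptive prediction-powered estimator with a softmax network. We give short proofs of their two consistency theorems that use no empirical process theorem. Centering the estimating equation at the truth leaves one term that involves the predictor. For the robust weights, random treatment assignment makes this term vanish, even if the predictor has no limit. For the learned rule, a grid on the covariate space reduces the problem to finitely many sample means. Two corrections to the printed statements are unavoidable: one line of weights must be excluded, and the network class must grow in order to reach the optimal value.
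\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. For trials with two censored event times, \citet{RCS}, henceforth RCS, seek the rule under which both times are most likely to exceed given thresholds. They fit the marginal regressions with an \textbf{adaptive prediction-powered (APP)} estimator, join the margins by a copula, and train a neural policy on the fitted probabilities.

Their main theorem (Theorem 5.4) says that the APP estimator is consistent if either its weights cancel or its machine learning predictor is consistent. Their Theorem 5.6 says that the learned policy attains the optimal value in the limit. We reprove both under the same numbers. The contributions are these.

\begin{itemize}
\item \textbf{One identity for the estimator:} Both parts of Theorem 5.4 follow from the centered equation \eqref{center}. The proof uses the law of large numbers and the inequalities of Cauchy--Schwarz and Jensen.

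\item \textbf{Fewer conditions on the predictor:} RCS require both that the predictor converge and that it lie in a class of limited complexity. Either condition is enough. Under the second, the treatment assignments themselves generate the Rademacher signs, so no uniform law of large numbers is needed.

\item \textbf{One grid for the policy:} A variance bound on the cells of a grid controls all networks at once. The survival function is never differentiated.

\item \textbf{Necessary corrections:} As printed, Theorem 5.4(ii) fails when $c_1+c_2=-1$. Theorem 5.6 fails for a fixed network class unless all treatments tie. We prove the former for every other weight. For the latter we find the exact limit of the regret and show that it is zero for suitably growing networks.
\end{itemize}

\section{Related work}

\textbf{The Original Proofs}

RCS write the estimator in closed form and compute four limits, two for each factor. Two of the steps involve averaging a fitted function over the sample on which it was trained. For the predictor, passing from its limit to the limit of this average calls for a uniform law of large numbers, which they leave implicit. Their value proof uses a Taylor expansion and treats a fixed network, so a second uniform law is needed to apply it to the trained network.

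We know of no other proofs of these theorems. Ours dispense with the closed form, both uniform laws and the expansion.

\medskip\noindent\textbf{Prediction-Powered Inference and Regression Adjustment}

The APP equation combines inverse censoring weights \citep{KSV} with the correction of \citet{PPI} and \citet{ZC}. For a fixed predictor, consistency of such estimators has been derived from convexity \citep{PPIpp} and from uniform convergence of the score \citep{LK}. \citet[Theorem 5.1]{LK} also show that a cross-fitted predictor need not converge when the target is a mean. For average treatment effects, \citet[Theorem 2]{GB} show that convergence of the predictor at the sample points gives consistency without a complexity bound.

Our treatment of a convergent predictor uses the idea of Guo and Basse, together with the textbook centering of least squares. For a nonconvergent predictor, which may be trained on the whole sample, we write a bounded centered variable as the conditional mean of a fair sign. This classical device underlies the convexity bound of \citet{Hoe} and the contraction principle \citep[Chapter 4]{LT}.

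\medskip\noindent\textbf{Policy Learning}

Bounding regret by twice a uniform deviation is standard in empirical welfare maximization \citep{KT}. \citet{CLLZ} obtain regret rates for deep softmax policies. They note that finite outputs cannot produce a deterministic policy, and they introduce a temperature for that reason.

We use both observations. Our grid is the partition argument of \citet{Dud} and \citet{XM}, applied at a single scale.

\section{Preliminary}

\subsection{Model and assumption}

Let $X\in\mathcal X\subset\mathbb R^p$ be the covariates and $A\in\{0,\dots,K\}$ the treatment. For $j=1,2$, let $T_j(a)$ be the potential event times and $C_j$ the censoring time. The data are $n$ independent copies of $(X,A,Y_1,Y_2,\Delta_1,\Delta_2)$, where $Y_j=\min(T_j,C_j)$ and $\Delta_j=I(T_j\le C_j)$. We write $\Pn$ for the sample mean and $\mathbb P$ for the population mean.

\begin{assumption}[Randomized Trial]\label{trial}
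For all $j$ and $a$, we have $T_j=T_j(A)$, the treatment $A$ is independent of $(X,T_j(a))$, and $\kappa_a=P(A=a)\in(0,1)$.
\end{assumption}

RCS leave the independence of $A$ and $X$ implicit in the words ``randomized trial''. Their proof uses it in its first limit.

The margins follow the accelerated failure time model
\[
\log T_j(a)=X^\top\beta_{ja}+\epsilon_{ja},\qquad \epsilon_{ja}\mid X\sim N(0,\gamma_{ja}^2),\quad \gamma_{ja}>0 .
\]
The true regression function is thus $f_0(x)=x^\top\beta_{ja}$. At the target times $t_1^*,t_2^*>0$, the joint and marginal survival probabilities are
\[
S_a(x)=L\big(S_{1a}(x),S_{2a}(x);\theta_a\big),\qquad
S_{ja}(x)=\Phi\big((x^\top\beta_{ja}-\log t_j^*)/\gamma_{ja}\big).
\]
Here $L(\cdot,\cdot;\theta)$ is a family of copulas and $\Phi$ is the standard normal distribution function.

\subsection{Optimal individualized treatment rule}

A policy $d$ maps $\mathcal X$ to probability vectors on $\{0,\dots,K\}$. With $S=(S_0,\dots,S_K)^\top$, its value is $V(d)=E[S(X)^\top d(X)]$. An optimal policy $\mathcal D_0$ has value $V(\mathcal D_0)=E[\max_a S_a(X)]$.

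\section{Estimation procedure}

\subsection{Adaptive prediction-powered estimation}

Fix an outcome $j$ and a treatment $a$, and drop these indices. Let $\hat G$ estimate
$G(t,x)=P(\Delta=1\mid T=t,X=x,A=a)$, let $\hat f$ be the predictor, and put $\hat\kappa=\Pn I(A=a)$. For $c=(c_1,c_2)\in\mathbb R^2$, define
\begin{equation}\label{weights}
\hat w=\frac{I(A=a)\,\Delta}{\hat\kappa\,\hat G(Y,X)},\qquad
\hat v=c_1\frac{I(A=a)}{\hat\kappa}+c_2\frac{I(A\ne a)}{1-\hat\kappa},
\end{equation}
with $0/0=0$. The estimator $\hat\beta^{APP}$ is the solution $b$ of
\begin{equation}\label{app}
\Pn\big[\hat wX(\log Y-X^\top b)+\hat vX(\hat f(X)-X^\top b)\big]=0 .
\end{equation}
The variance is estimated by
\begin{equation}\label{scale}
\hat\gamma^2=\Pn\big[\hat w(\log Y-X^\top\hat\beta^{APP})^2\big]\big/\Pn\hat w .
\end{equation}
An estimator $\hat\theta_a$ of each copula parameter then gives the plug-in estimator $\hat S$ of $S$.

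\begin{remark}[Relation to the printed formulas]
Equation \eqref{app} defines the estimator whose closed form opens the proof in RCS. Their displayed score omits the factor $I(A=a)/\kappa$ from its first term. Their criterion (3) for $\gamma$ omits the term $\log\gamma^2$ and is therefore decreasing in $\gamma$. Restoring that term and minimizing at $\hat\beta^{APP}$ gives \eqref{scale}.
\end{remark}

\subsection{Optimal decision distribution learning}

Let $\mathcal H_n$ be the class of ReLU networks $h$ with layer widths $m_0=p,m_1,\dots,m_M=K+1$, all weights and biases in $[-1,1]$, and $\sup_{x\in\mathcal X}\|h(x)\|_\infty\le B$. The softmax function is $[\sigma_S(y)]_a=e^{y_a}/\sum_k e^{y_k}$. The trained network $\hat h_n$ maximizes $\hat V(\sigma_S(h))$ over $\mathcal H_n$, where
\[
\hat V(d)=\Pn[\hat S(X)^\top d(X)] .
\]
RCS hold $B$ fixed and specify no growth of the architecture. We allow both to be fixed or to depend on $n$, subject to
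\begin{equation}\label{growth}
\Lambda_n:=m_0m_1\cdots m_{M-1}=o(n^{1/p}).
\end{equation}
Every fixed architecture satisfies \eqref{growth}.

\section{Theoretical properties}

We state the assumptions and the results here. The proofs are in the Appendix.

\subsection{Assumptions}

\begin{assumption}[Survival Model]\label{reg}
The set $\mathcal X$ is bounded, $\Sigma=E[XX^\top]$ is nonsingular, and $G>\delta$ for a constant $\delta>0$.
\end{assumption}

\begin{assumption}[Predictor]\label{pred}
At least one of the following holds.
\begin{itemize}
\item[(a)] \emph{Convergence.} $\Pn|\hat f-f^*|=o_p(1)$ for some fixed integrable function $f^*$.
\item[(b)] \emph{Complexity.} $\hat f$ belongs to a fixed class $\mathcal F$ with an integrable envelope and
\[
R_n(\mathcal F):=E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_if(X_i)\Big|\to0,
\]
where the $\xi_i$ are independent fair signs, independent of the covariates.
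\end{itemize}
\end{assumption}

\begin{assumption}[Copula]\label{cop}
The copula $L(\cdot,\cdot;\theta)$ has a density $l_\theta$ that is pointwise continuous in $\theta$.
\end{assumption}

Each assumption keeps only part of its counterpart in RCS. We do not need a compact parameter space, derivatives in $\theta$, or a condition on the Fisher information. Independent censoring matters only for constructing $\hat G$. Condition (b) includes VC-subgraph classes with an integrable envelope \citep[Sections 2.4 and 2.6]{VW}.

RCS do not define consistency for fitted functions. We call $\hat f$ \emph{consistent} if $\Pn|\hat f-f_0|=o_p(1)$. We call $\hat G$ \emph{consistent} if
\begin{equation}\label{Gcons}
\Pn\big[I(A=a)\Delta\,(\hat G-G)^2(Y,X)\big]=o_p(1)
\quad\text{and}\quad \max_{i\le n}|\hat w_i|=O_p(1).
\end{equation}
Their proof relies on the same two properties: it takes the sample error of $\hat G$ to vanish and absorbs $1/\hat G$ into a constant. Uniform consistency implies our definitions. So does $L_2(P)$ consistency, with $\hat G$ bounded away from zero, if the functions are fitted on independent data or their squared errors lie in a Glivenko--Cantelli class. Remark \ref{norms} shows that convergence in $L_2(P)$ alone cannot suffice.

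\subsection{Consistency of the APP estimator}

\begin{theorem}[Consistency of Estimators]\label{main}
Let Assumptions \ref{trial} and \ref{reg} hold, fix any $j$ and $a$, and let $\hat G$ be consistent. Suppose that either
\begin{enumerate}
\item[(i)] Assumption \ref{pred} holds and $c_1+c_2=0$, as for $c=(1,-1)$ and $c=(-1,1)$; or
\item[(ii)] $\hat f$ is consistent and $c_1+c_2\ne-1$.
\end{enumerate}
Then \eqref{app} has a unique solution with probability tending to one, and
\[
\hat\beta^{APP}_{ja}=\beta_{ja}+o_p(1).
\]
\end{theorem}

\begin{remark}[The excluded weights]
RCS state (ii) for all $c$, but it fails for every $c$ with $c_1+c_2=-1$. Take $X\equiv1$, no censoring, $\hat G=G=1$ and $\hat f=f_0$. Then $b$ cancels from \eqref{app}, which becomes $\sum_{i:A_i=a}\epsilon_i=0$. Almost surely on the event $0<\hat\kappa<1$, there is no solution.
\end{remark}

\begin{remark}[Why the sample points matter]\label{norms}
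Take $X$ uniform on $[1,2]$, no censoring and $\hat G=1$. Let $\hat f(x)=f_0(x)+x$ at the observed covariates and $\hat f=f_0$ elsewhere. The $L_2(P)$ error is zero, yet for $c=(1,1)$ identity \eqref{center} gives $\hat\beta^{APP}-\beta\pto2/3$. If we alter $f_0$ only at the covariates of arm $a$ and take $c=(1,-1)$, the limit is $1$. These predictors are uniformly bounded, so ``finite'' Rademacher complexity in RCS has to be read as vanishing complexity.
\end{remark}

\begin{corollary}[Consistency of the Scale]\label{cor}
Under the conditions of Theorem \ref{main}, $\hat\gamma_{ja}=\gamma_{ja}+o_p(1)$.
\end{corollary}

\subsection{Value consistency of the learned policy}

Let $\alpha_n=V(\mathcal D_0)-\sup_{h\in\mathcal H_n}V(\sigma_S(h))$ be the approximation error of the network class.

\begin{theorem}[Value Consistency]\label{value}
Let Assumptions \ref{reg} and \ref{cop} and condition \eqref{growth} hold, and let all the estimators $\hat\beta^{APP}_{ja}$, $\hat\gamma_{ja}$ and $\hat\theta_a$ be consistent. Then
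\begin{equation}\label{regret}
V(\mathcal D_0)=V(\sigma_S(\hat h_n))+\alpha_n+o_p(1).
\end{equation}
Hence $V(\mathcal D_0)=V(\sigma_S(\hat h_n))+o_p(1)$ if and only if $\alpha_n\to0$. This holds whenever $M\ge2$ is fixed and $B$ and all hidden widths tend to infinity.
\end{theorem}

RCS also assume that $\hat\beta^{APP}_{ja}$ and $\hat\theta_a$ are consistent. They use the consistency of $\hat\gamma_{ja}$ without proof, and Corollary \ref{cor} supplies it.

\begin{remark}[A fixed network class]
Every coordinate of $\sigma_S(h)$ is at least $1/(1+Ke^{2B})$, so
\[
\alpha_n\ge\frac{E[\max_aS_a(X)-\min_aS_a(X)]}{1+Ke^{2B}} .
\]
For fixed $B$, the printed conclusion therefore fails unless all treatments tie almost surely. The original proof treats $\mathcal D_0$ as a competitor of $\hat h_n$ in the maximization. If $\mathcal D_0$ is instead taken to be the best policy in the fixed class, the printed conclusion is exactly \eqref{regret}.
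\end{remark}

\section{Conclusion and limitations}

\textbf{Conclusion} The error of the APP estimator depends on the predictor through a single weighted average. That average is small if the predictor is accurate, or if the weights cancel and treatment is randomized. The regret of the learned policy equals the approximation error of the network class, up to $o_p(1)$.

\medskip\noindent\textbf{Limitation} We prove no rates or efficiency results. Like RCS, we assume a correct copula family and exact maximization over the networks. Condition \eqref{growth} keeps the proof short, and we do not claim that it is the weakest possible.

\appendix
\section{Appendix}
\subsection{Proofs of Theorems \ref{main} and \ref{value}}

\textbf{Proof of Theorem \ref{main}}
\begin{proof}
Put $s=c_1+c_2$, and let $w,v$ be the weights \eqref{weights} formed with the true $\kappa$ and $G$. They are bounded. By randomization and the definition of $G$, we have $E[w\mid X,\epsilon]=1$ and $E[v\mid X,\epsilon]=s$. Since $\hat\kappa\pto\kappa$, we have $\max_i|\hat v_i-v_i|=o_p(1)$. Since $\hat w-w=\hat ww(\kappa G-\hat\kappa\hat G)$, condition \eqref{Gcons} gives $\Pn(\hat w-w)^2=o_p(1)$. By Cauchy--Schwarz and the law of large numbers,
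\begin{equation}\label{lln}
\Pn[\hat wg]\pto Eg,\qquad \Pn[\hat vg]\pto s\,Eg
\end{equation}
for each fixed square-integrable $g=g(X,\epsilon)$. The second limit needs only integrability.

Wherever $\hat w\ne0$, we have $\log Y=X^\top\beta+\epsilon$. Equation \eqref{app} is therefore
\begin{equation}\label{center}
\Pn[(\hat w+\hat v)XX^\top]\,(b-\beta)=\Pn[\hat wX\epsilon]+r_n,
\qquad r_n:=\Pn[\hat vX(\hat f-f_0)] .
\end{equation}
By \eqref{lln}, the matrix tends to the invertible matrix $(1+s)\Sigma$, and $\Pn[\hat wX\epsilon]\pto0$. It remains to show that $r_n\pto0$.

If $\Pn|\hat f-f^*|\pto0$, then $r_n\pto s\,E[X(f^*-f_0)]$ by \eqref{lln}. This limit is zero when $f^*=f_0$ or $s=0$, which proves (ii), and also (i) under Assumption \ref{pred}(a).

Now let $s=0$ and let Assumption \ref{pred}(b) hold. By \eqref{lln} and the integrable envelope, $r_n=\Pn[vX\hat f]+o_p(1)$. Fix a coordinate $k$ and a constant $\lambda>0$ with $|vX^{(k)}|\le\lambda$. Given the data and $\hat f$, draw independent signs $\xi_i\in\{-1,1\}$ with means $v_iX_i^{(k)}/\lambda$. Given only the covariates, the $v_i$ are independent with mean zero, so the $\xi_i$ are independent fair signs. By Jensen's inequality,
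\[
E\big|\Pn[vX^{(k)}\hat f]\big|
=\lambda\,E\bigg|E\Big[\frac1n\sum_{i=1}^n\xi_i\hat f(X_i)\,\Big|\,\text{data},\hat f\Big]\bigg|
\le\lambda R_n(\mathcal F)\to0 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor}}
\begin{proof}
The numerator of \eqref{scale} is $\Pn[\hat w\{\epsilon-X^\top(\hat\beta^{APP}-\beta)\}^2]$. Expand the square and apply \eqref{lln} to $\epsilon^2$, $X\epsilon$, $XX^\top$ and $1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{value}}
\begin{proof}
A copula is $1$-Lipschitz in each argument, so
\[
|\hat S_a-S_a|\le|\hat S_{1a}-S_{1a}|+|\hat S_{2a}-S_{2a}|+\int_{(0,1)^2}|l_{\hat\theta_a}-l_{\theta_a}| .
\]
The first two terms are $o_p(1)$ uniformly on the bounded set $\mathcal X$, and the last is $o_p(1)$ by Scheff\'e's lemma. Thus $e_n:=\sup_{x\in\mathcal X}\|\hat S(x)-S(x)\|_\infty=o_p(1)$.

A layer with $m$ inputs multiplies $\ell_\infty$ distances by at most $m$. The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in direction $u$ has entries $[\sigma_S]_a(u_a-\sigma_S^\top u)$. Every policy $d=\sigma_S(h)$ with $h\in\mathcal H_n$ therefore satisfies $\|d(x)-d(y)\|_1\le2\Lambda_n\|x-y\|_\infty$.

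Cut $\mathcal X$ into $N=O(\rho^{-p})$ grid cells $Q$ of side $\rho=(\Lambda_nn^{1/p})^{-1/2}\le1$. Freezing $d$ at one point of each cell changes $S^\top d$ by at most $2\Lambda_n\rho$. Hence
\[
|\hat V(d)-V(d)|\le e_n+4\Lambda_n\rho+\sum_{Q}\sum_{a=0}^K\big|(\Pn-\mathbb P)[S_aI(X\in Q)]\big|=:U_n,
\]
and $U_n$ does not depend on $d$. The variance of $S_aI(X\in Q)$ is at most $P(X\in Q)$, so the double sum has expectation at most
\[
(K+1)\sum_Q\sqrt{P(X\in Q)/n}\le(K+1)\sqrt{N/n}.
\]
By \eqref{growth}, both $\Lambda_n\rho$ and $N/n$ tend to zero, so $U_n=o_p(1)$. Since $\hat h_n$ maximizes the empirical value,
\[
0\le\sup_{h\in\mathcal H_n}V(\sigma_S(h))-V(\sigma_S(\hat h_n))\le2U_n .
\]
This proves \eqref{regret}.

It remains to check that growing networks have $\alpha_n\to0$. Fix $\tau>0$ and put $g_a=\max_kS_k-S_a$. At each $x$, the policy $\sigma_S(\tau S)$ loses at most $\sum_ag_ae^{-\tau g_a}\le K/\tau$ against the best treatment. ReLU networks with one hidden layer are uniformly dense in the continuous functions on any compact subset of $\mathbb R^p$ \citep{LLPS}. Choose such a network $h$ within $1/\tau$ of $\tau S$ on the closure of $\mathcal X$. Then $V(\mathcal D_0)-V(\sigma_S(h))\le(K+2)/\tau$.

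Treat the output bias of $h$ as a constant hidden unit. Replace each hidden unit by $q^2$ copies, dividing its bias and its incoming and outgoing weights by $q$. This leaves $h$ unchanged, and for a large integer $q$ all parameters lie in $[-1,1]$. Further layers can copy the nonnegative activations, and unused units receive zero weights. Thus $h\in\mathcal H_n$ for all large $n$, and $\limsup_n\alpha_n\le(K+2)/\tau$. Let $\tau\to\infty$.
\end{proof}

\end{document}
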